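\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lop}{\mathrm{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\smmse}{\tilde{s}_{\mathrm{MMSE}}}

\begin{document}

\title{Periodic Splines and L\'evy Processes: When Total-Variation Regularization Matches the MMSE Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares variational and statistical reconstructions of a periodic signal from finitely many noisy measurements. For signals driven by Gaussian white noise, Badoual, Fageot, and Unser showed that a quadratically regularized spline is the minimum mean-square error (MMSE) estimator. They left open how close total-variation (TV) methods come to the MMSE for sparse signals. We answer this question for signals driven by L\'evy white noise of finite variance, observed through stable measurements with vanishing noise. If the driving noise has a Gaussian component, then adding a TV-regularized component to the spline restores the equivalence: the ratio of its error to the MMSE tends to one, whatever the jumps. If the noise consists of symmetric jumps of index $\beta\in(0,2)$ and the whitening operator has order $N>1/2$, then the TV spline attains the order of the MMSE if and only if $\beta>(N-1)/(2N-1)$. We find the exact order of its error above, at, and below this threshold. Below it, the loss is polynomial, even if the regularization parameter is chosen with knowledge of the signal.
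\end{abstract}

\section{Introduction}
The problem studied in this paper is the recovery of a periodic continuous-domain signal $s$ from a vector $\y\approx\bnu(s)$ of $M$ linear measurements. We ask when a spline, computed by convex optimization, is as accurate as the best of all estimators.

\subsection{Variational and Statistical Reconstructions}
A variational method minimizes the misfit to the data plus a penalty on $\Lop f$, where $\Lop$ is a linear operator. A statistical method models $\Lop s$ as a white noise and returns the conditional mean $\smmse=\E[s|\y]$. The main result of~\cite{BFU} (Theorems~1 and~2 and Proposition~7) is that the two coincide when $\Lop$ is invertible, the white noise is Gaussian, and the penalty is the appropriate multiple of $\|\Lop f\|_{L_2}^2$.

\subsection{Non-Gaussian Setting}
Each method has a sparse counterpart. The Gaussian noise is replaced by a L\'evy noise~\cite{UnserTafti}, and the quadratic penalty by the total-variation (TV) norm $\|\Lop f\|_{\M}$. The two counterparts look well matched, because a process driven by compound-Poisson noise is a spline with finitely many knots, and TV regularization produces such splines. The question of how close the TV estimator comes to the MMSE estimator is raised in~\cite[Section VI-B]{BFU}. We show that the answer depends on the activity of the small jumps, and that TV regularization fails for the sparsest models.

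\subsection{Related Works}
\paragraph{Gaussian Models}
The link between splines and optimal estimation is due to Kimeldorf and Wahba~\cite{KW}. Its most general form known to us is that of Unser~\cite{Unser26}, which holds on abstract nuclear spaces and includes the periodic case. It assumes a Gaussian signal.

\paragraph{Sparse Splines and Sparse Processes}
The solutions of TV problems are described in~\cite{FJ,UFW} and, for periodic functions, in~\cite{FS}. Sums of a quadratic spline and a TV spline are studied in~\cite{DAU}; a finite-dimensional analogue is the lava estimator~\cite{lava}. The continuous-domain results give the form of the solutions but not their distance to the MMSE estimator. That distance has been measured numerically for first-order models~\cite{Kamilov,Amini,Bohra}. The influence of the small jumps on the wavelet compressibility of $s$ is analyzed in~\cite{nterm}.

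\paragraph{Risk of TV Estimators}
For $\Lop=\mathrm{D}^N$ and $M$ noisy samples, Mammen and van de Geer~\cite{MvdG} obtained the worst-case rate $M^{-2N/(2N+1)}$ over TV balls. Nearly parametric rates are known for splines whose knots of opposite signs are well separated~\cite{DHL,GLCS,OvdG}; the result of Ortelli and van de Geer~\cite{OvdG} covers the penalized estimator for $N\le4$. Fan and Guan~\cite{FanGuan} proved that first-order TV denoising can be suboptimal over classes of piecewise-constant signals. These works concern fixed signals or worst cases. The knots of a L\'evy-driven signal obey no separation condition, are in general dense, and need not have summable weights.

\subsection{Outline and Main Contributions}
Section~\ref{sec:background} introduces the signal and measurement models. Section~\ref{sec:variational} describes a variational problem that contains both the quadratic and the TV spline. The two main results are in Section~\ref{sec:main}. Theorem~\ref{th:gauss} extends the equivalence of~\cite{BFU}, asymptotically and with constant one, to every finite-variance L\'evy noise with a Gaussian component. Theorem~\ref{th:jump} treats pure-jump noises and identifies the threshold $(N-1)/(2N-1)$. To our knowledge, both are new. Section~\ref{sec:discussion} explains the threshold and the limits of the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

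\section{Mathematical Background for Periodic L\'evy Models}\label{sec:background}
We work on the circle $\T=\R/\mathbb{Z}$, with distance $|t-t'|$. We write $\delta_t$ for the Dirac comb located at $t$, $H^\alpha$ for the periodic Sobolev spaces, and $\M$ for the finite signed measures with the TV norm. The Euclidean norm is $|\cdot|$.

All estimates are for sufficiently small noise level $\sigma$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on the operator, on the law of the L\'evy noise, and on the constants in Definition~\ref{def:stable}. They never depend on $\sigma$, $M$, or the regularization parameter.

\subsection{Operators}
We fix a real, linear, shift-invariant operator $\Lop$ whose frequency response satisfies
\begin{equation}
|\widehat{L}[k]|\asymp(1+|k|)^N,\qquad k\in\mathbb{Z},
\end{equation}
for some real $N>1/2$. An operator with a finite-dimensional null space, such as $\mathrm{D}^N$, is first replaced by $\Lop+\gamma_0\mathrm{Proj}_{\mathcal{N}_{\Lop}}$, as in~\cite{BFU}. We set
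\begin{equation}
\rho=N-\tfrac12,\qquad K=\sigma^{-1/\rho},\qquad\Lambda=\log(1/\sigma).
\end{equation}

\subsection{L\'evy Bridges}
Let $\kappa\ge0$ and let $\Pi$ be a measure on $\R\setminus\{0\}$ with $\int a^2\,\Pi(\dd a)<\infty$. Let $w_G$ be a standard periodic Gaussian white noise, and let $\mathcal{P}$ be an independent Poisson measure on $\T\times\R$ with intensity $\dd t\,\Pi(\dd a)$. We call its points the jumps.

\begin{definition}
A \emph{L\'evy bridge} is the solution $s$ of $\Lop s=w$, where
\begin{equation}
w=\sqrt{\kappa}\,w_G+w_P,\qquad w_P=\int a\,\delta_t\,\big(\mathcal{P}(\dd t,\dd a)-\dd t\,\Pi(\dd a)\big).
\end{equation}
\end{definition}

The noise $w$ is white with variance $v=\kappa+\int a^2\,\Pi(\dd a)$, so that $s\in H^\tau$ almost surely for all $\tau<\rho$. The Gaussian bridges of~\cite{BFU} correspond to $\kappa=1$ and $\Pi=0$. We put $T(x)=\Pi(\{|a|\ge x\})$.

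\begin{definition}
The noise $w$ is \emph{pure-jump of index $\beta\in(0,2)$} if $\kappa=0$, $\Pi$ is symmetric, and $T(x)\asymp x^{-\beta}$ as $x\to0$. It is \emph{pure-jump of index $0$} if $\kappa=0$, $\Pi$ is symmetric and nonzero, and $T(x)=O(x^{-b})$ as $x\to0$ for every $b>0$.
\end{definition}

The number $\beta$ is the Blumenthal--Getoor index. Smaller values give sparser signals. Symmetric compound-Poisson and Laplace noises have index $0$. The tempered stable noise, with $\Pi(\dd a)=|a|^{-1-\beta}\mathrm{e}^{-|a|}\dd a$, has index $\beta$.

\subsection{Measurement Model}
The data are
\begin{equation}
\y=\bnu(s)+\sigma\bxi\in\R^M,
\end{equation}
where $\bxi$ is a standard Gaussian vector independent of $s$. Both $\bnu$ and $M$ vary with $\sigma$.

\begin{definition}\label{def:stable}
The measurements are \emph{stable} if there are $\tau\in(0,\rho)$ and $C_0>0$, independent of $\sigma$, such that every $f\in H^\tau$ satisfies
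\begin{equation}\label{eq:stable}
|\bnu(f)|\le C_0\big(\|f\|_{L_2}+K^{-\tau}\|f\|_{H^\tau}\big),\qquad
\|f\|_{L_2}\le C_0\big(|\bnu(f)|+K^{-\tau}\|f\|_{H^\tau}\big).
\end{equation}
\end{definition}

This covers the two types of sampling considered in~\cite{BFU}, when the samples are numerous enough.
\begin{itemize}
\item \emph{Fourier-domain sampling.} One measures the orthonormal sine and cosine coefficients up to a frequency $\gtrsim K$. Then~\eqref{eq:stable} follows from the Parseval relation.
\item \emph{Time-domain sampling}, for $N>1$. One divides $\T$ into $M$ arcs of length $\asymp1/M$ and takes one sample in each, with a fixed noise variance $\sigma_0^2$. After normalization, $\bnu(f)=M^{-1/2}(f(t_m))_{m=1}^M$ and $\sigma=\sigma_0M^{-1/2}$, so that $K\lesssim M$. Take $1/2<\tau<\min(1,\rho)$. The Sobolev embedding on each arc shows that the step function with values $f(t_m)$ is within $CM^{-\tau}\|f\|_{H^\tau}$ of $f$ in $L_2$. This gives~\eqref{eq:stable}.
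\end{itemize}

We denote the MMSE by $\mathcal{E}=\E\|s-\smmse\|_{L_2}^2$. We also use the norm
\begin{equation}
\|f\|_{\bnu}^2=\|f\|_{L_2}^2+|\bnu(f)|^2 .
\end{equation}
It is equivalent to the $L_2$-norm whenever $|\bnu(f)|\lesssim\|f\|_{L_2}$, as in Fourier-domain sampling. In time-domain sampling, it also counts the mean-square error at the sample points. The conditional mean is optimal for both norms.

\section{Periodic Composite Splines}\label{sec:variational}
For $\lambda\in(0,\infty]$, we consider the convex problem
\begin{equation}\label{eq:pb}
\min_{\Lop f_1\in L_2,\ \Lop f_2\in\M}\Big(|\y-\bnu(f_1+f_2)|^2+\frac{\sigma^2}{\kappa}\|\Lop f_1\|_{L_2}^2+2\lambda\|\Lop f_2\|_{\M}\Big)
\end{equation}
and the reconstruction $f_\lambda=f_1+f_2$. When $\lambda=\infty$, we impose $f_2=0$ and obtain the \emph{quadratic spline} of~\cite{BFU}. When $\kappa=0$, we impose $f_1=0$ and obtain the \emph{TV spline}. If there are several solutions, our results hold for every measurable choice. We define
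\begin{equation}
B=\bnu\,\Lop^{-1},\qquad\Sigma=\kappa BB^*+\sigma^2\Id,\qquad A=\sigma\Sigma^{-1/2}B,\qquad Q=\Id-\kappa B^*\Sigma^{-1}B.
\end{equation}

\begin{prop}\label{prop:rep}
Let $\bnu:H^\tau\to\R^M$ be linear and continuous for some $\tau<\rho$. The solutions of~\eqref{eq:pb} are given by $\Lop f_2=\mu$ and $\Lop f_1=\kappa B^*\Sigma^{-1}(\y-B\mu)$, where $\mu$ solves
\begin{equation}\label{eq:reduced}
\min_{\mu\in\M}\big(|\sigma\Sigma^{-1/2}\y-A\mu|^2+2\lambda\|\mu\|_{\M}\big).
\end{equation}
There is a solution in which $f_2$ is a periodic $\Lop$-spline with at most $M$ knots. Moreover,
\begin{equation}\label{eq:identity}
f_\lambda-\E[s|\y,w_P]=\Lop^{-1}Q(\mu-w_P).
\end{equation}
\end{prop}

\noindent The proof is in Appendix~\ref{app:rep}. The description of the solutions is essentially known~\cite{FS,DAU}, and the elimination of $f_1$ is the one used in~\cite{lava}. For $\Pi=0$ and $\lambda=\infty$, the right-hand side of~\eqref{eq:identity} vanishes, which is the equivalence of~\cite{BFU}.

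\section{L\'evy Bridges and MMSE}\label{sec:main}
From now on, the measurements are stable. Let $\mathcal{G}(\kappa)$ be the MMSE of the model with $\Pi=0$ and variance $\kappa$. The error of a linear estimator depends only on the covariance of $s$. The best linear estimator of a L\'evy bridge is therefore the quadratic spline with $\kappa$ replaced by $v$, and its error is $\mathcal{G}(v)$.

\subsection{Noises with a Gaussian Component}

\begin{thm}\label{th:gauss}
Let $s$ be a L\'evy bridge with $\kappa>0$. Set $\theta=\sigma^{1/(4N)}$ and $\lambda=\sigma^{2-3/(4N)}$. Then,
\begin{equation}\label{eq:gauss}
\frac{\E\|f_\lambda-\smmse\|_{L_2}^2}{\mathcal{E}}=\frac{\E\|s-f_\lambda\|_{L_2}^2}{\mathcal{E}}-1\lesssim\theta^2+\int\min(a^2,\theta|a|)\,\Pi(\dd a)\underset{\sigma\to0}{\longrightarrow}0.
\end{equation}
Moreover, $\mathcal{E}\sim\mathcal{G}(\kappa)\asymp\sigma^{2-1/N}$. For Fourier-domain sampling and $|\widehat{L}[k]|\sim c|k|^N$, the best linear estimator satisfies
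\begin{equation}\label{eq:linear}
\mathcal{G}(v)/\mathcal{E}\longrightarrow(v/\kappa)^{1/(2N)}.
\end{equation}
\end{thm}

\noindent The proof is in Appendix~\ref{app:gauss}. By~\eqref{eq:linear}, the quadratic spline loses its optimality as soon as there are jumps. By~\eqref{eq:gauss}, the composite spline recovers it. This spline uses no knowledge of $\Pi$, and the jumps may be asymmetric and of infinite variation.

\subsection{Pure-Jump Noises}
We first determine the benchmark. We introduce the increasing function
\begin{equation}
d(\beta)=\frac{\beta}{1+\rho\beta},\qquad d(0)=0,\quad d(2)=\frac1N.
\end{equation}

\begin{prop}\label{prop:mmse}
If $w$ is pure-jump of index $\beta\in(0,2)$, then $\mathcal{E}\asymp\E\|s-\smmse\|_{\bnu}^2\asymp\sigma^{2-d(\beta)}$. If the index is $0$, then both errors are $O(\sigma^{2-\varepsilon})$ for every $\varepsilon>0$.
\end{prop}

\noindent The proof is in Appendix~\ref{app:mmse}. The exponent is the one suggested by the compressibility results of~\cite{nterm}. We now compare the TV spline with this benchmark.

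\begin{thm}\label{th:jump}
Let $w$ be pure-jump of index $\beta\in[0,2)$, let $f_\lambda$ be the TV spline, and set
\begin{equation}
\beta_c=\frac{N-1}{2N-1}.
\end{equation}
\begin{itemize}
\item[(i)] If $\beta>\max(\beta_c,0)$, then there is $\lambda\asymp\sigma^{1+\rho d(\beta)}$ such that
\begin{equation}
\E\|s-f_\lambda\|_{L_2}^2\asymp\E\|s-f_\lambda\|_{\bnu}^2\asymp\mathcal{E}.
\end{equation}
\item[(ii)] If $N>1$ and $0\le\beta\le\beta_c$, then
\begin{equation}
\inf_{\lambda>0}\E\|s-f_\lambda\|_{\bnu}^2\asymp
\begin{cases}
\sigma^{2-d(\beta_c)}\Lambda^{1/(N+1)},&\beta=\beta_c,\\
\sigma^{2-d(\beta_c)},&\beta<\beta_c,
\end{cases}
\qquad\text{where}\quad 2-d(\beta_c)=\frac{4N^2}{(N+1)(2N-1)}.
\end{equation}
In particular, the ratio of this infimum to $\E\|s-\smmse\|_{\bnu}^2$ tends to infinity.
\item[(iii)] If $0<\beta<\beta_c$, let $\beta'=\beta/(1+\beta-\beta_c)>\beta$. There is an event of probability $\gtrsim1$ on which
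\begin{equation}
\|s-f_\lambda\|_{\bnu}^2\gtrsim\sigma^{2-d(\beta')}\qquad\text{for all }\lambda>0.
\end{equation}
Hence, the loss remains polynomial even if $\lambda$ depends on $\y$ and $s$.
\end{itemize}
\end{thm}

\noindent The upper bounds are proved in Appendices~\ref{app:cert} and~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}. Table~\ref{tab:rates} gives the rates for $N=2$, where $\beta_c=1/3$. For a second-order compound-Poisson signal and $M$ time samples, the best quadratic spline has error $M^{-3/4}$ and the TV spline with the best deterministic $\lambda$ has error $M^{-8/9}$, up to constants. The MMSE is $O(M^{-1+\varepsilon})$.

\begin{table}[t]
\caption{Order of the mean-square error in $\|\cdot\|_{\bnu}$ for pure-jump noises and $N=2$.}\label{tab:rates}
\centering
\begin{tabular}{lccc}
\toprule
&$0<\beta<1/3$&$\beta=1/3$&$1/3<\beta<2$\\
\midrule
MMSE estimator&$\sigma^{4(1+\beta)/(2+3\beta)}$&$\sigma^{16/9}$&$\sigma^{4(1+\beta)/(2+3\beta)}$\\
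TV spline, best $\lambda$&$\sigma^{16/9}$&$\sigma^{16/9}\Lambda^{1/3}$&$\sigma^{4(1+\beta)/(2+3\beta)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Origin of the Threshold}
The following heuristic is not used in the proofs, but it is a guide to them. Take two knots with weights of order $a$ and opposite signs. The TV spline separates them only if their distance exceeds $\ell=(\lambda/a)^{1/(2\rho)}$, and at that distance it makes a squared error of order $\lambda a$. The expected number of such pairs is $\ell a^{-2\beta}$. Together, they contribute
\begin{equation}
\lambda a\cdot\ell a^{-2\beta}=\lambda^{1+1/(2\rho)}a^{2(\beta_c-\beta)}.
\end{equation}
For $\beta>\beta_c$, the smallest weights dominate, and no estimator can resolve them. For $\beta<\beta_c$, rare pairs of large weights dominate. They are clearly visible in the data, but a value of $\lambda$ small enough to separate them fits the noise elsewhere.

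\subsection{Comparison with the Gaussian Theory}
The identity of~\cite{BFU} is exact for all noise levels and all measurements. Our theorems cover many more signal models, but they are asymptotic and require~\eqref{eq:stable}. In particular, they do not give the $L_2$ error in ill-posed problems such as deconvolution.

For time-domain sampling, Theorem~\ref{th:gauss} and Theorem~\ref{th:jump}(i) hold in $L_2$, whereas the lower bounds in (ii) and (iii) are proved for the norm that includes the error at the samples. These lower bounds concern the penalty $\|\Lop f\|_{\M}$ and say nothing about other convex penalties. We do not claim that the exponent in (iii) is sharp, and we do not decide the case $\beta=0$, $N\le1$.

\section{Conclusion}\label{sec:conclusion}
We have compared periodic splines with the MMSE estimator for L\'evy bridges. When the driving noise has a Gaussian component, the composite spline and the MMSE estimator are asymptotically equivalent. When it is pure-jump of index $\beta\in(0,2)$, the TV spline is optimal up to a constant exactly when $\beta>(N-1)/(2N-1)$. Below this threshold, further sparsity improves the MMSE but no longer improves the rate of the TV spline with deterministic tuning.

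\appendix

\subsection{Preliminary Estimates}\label{app:prelim}

\paragraph{Wavelets}
Let $(\psi_I)$ be the orthonormal basis of $L_2(\T)$ obtained by periodizing compactly supported wavelets of regularity greater than $N+1$~\cite{Meyer}. We write $j=j(I)\ge0$ for the level and count the constant function in level $0$. For $J\ge1$, $P_J$ is the projector onto the span $\mathcal{V}_J$ of the levels $j<J$, which has dimension $2^J$. We use the following standard facts.
\begin{itemize}
\item The function $\psi_I$ is supported in a closed arc $S_I$ of length $\lesssim2^{-j}$. The arcs of one level are equally spaced and have bounded overlap.
\item One has $\|\psi_I\|_\infty\lesssim2^{j/2}$ and $\|\psi_I'\|_\infty\lesssim2^{3j/2}$. Hence, $\|(P_J\eta)'\|_\infty\lesssim2^J\|\eta\|_\infty$.
\item For $|\alpha|\le N$, one has $\|u\|_{H^\alpha}^2\asymp\sum_I2^{2j\alpha}\langle u,\psi_I\rangle^2$.
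\end{itemize}
Let $z_I$ be centered Gaussian variables, arbitrarily correlated, with standard deviation at most $c_j$ at level $j$. The usual bound on Gaussian maxima gives, for each fixed $q\ge1$,
\begin{equation}\label{eq:max}
\Big(\E\Big\|\sum_Iz_I\psi_I\Big\|_\infty^q\Big)^{1/q}\lesssim\sum_j\sqrt{j+1}\,2^{j/2}c_j.
\end{equation}

\paragraph{Consequences of Stability}
The wavelet characterization gives $\|(\Id-P_J)\delta_t\|_{H^{\alpha-N}}\lesssim2^{J(\alpha-\rho)}$ for $\alpha\in\{0,\tau\}$. The first inequality in~\eqref{eq:stable} then yields
\begin{gather}
|B\psi_I|\lesssim2^{-jN}(1+2^j/K)^\tau,\label{eq:B1}\\
\|(\Id-P_J)\delta_t\|_{H^{-N}}+|B(\Id-P_J)\delta_t|\lesssim2^{-J\rho}\qquad(2^J\le K).\label{eq:B2}
\end{gather}
In the second inequality, applied to $f=\Lop^{-1}u$, we have $K^{-\tau}\|P_Ju\|_{H^{\tau-N}}\lesssim(2^J/K)^\tau\|u\|_{H^{-N}}$. This term can be absorbed in the left-hand side if $2^J/K$ is a small constant. There is thus $J_*$, with $K\lesssim2^{J_*}\le K$, such that
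\begin{equation}\label{eq:B3}
\|u\|_{H^{-N}}\lesssim|Bu|+K^{-\tau}\|(\Id-P_{J_*})u\|_{H^{\tau-N}}.
\end{equation}
Since $K^{-\rho}=\sigma$, this gives in particular
\begin{equation}\label{eq:B4}
\|u\|_{H^{-N}}\lesssim|Bu|\quad(u\in\mathcal{V}_{J_*}),\qquad
\|u\|_{H^{-N}}\lesssim|Bu|+\sigma\|u\|_{\M}\quad(u\in\M).
\end{equation}

\paragraph{Small Jumps}
Let $w_0$ be the compensated sum of the jumps with $|a|\le a_0$. It is a white noise of variance $v_0=\int_{|a|\le a_0}a^2\,\Pi(\dd a)$. Let $F$ be a continuous linear map from $H^{\tau-N}$ to a Hilbert space, with $\sup_t\|F\delta_t\|\le C_F$. The moment formulas for compensated Poisson integrals give
\begin{equation}\label{eq:moments}
\E\|Fw_0\|^2\le v_0C_F^2,\qquad\E\|Fw_0\|^4\le(3v_0^2+a_0^2v_0)C_F^4.
\end{equation}
If $T(x)\lesssim x^{-b}$ near $0$ with $0<b<2$, then this bound holds for all $x>0$, and $v_0\lesssim a_0^{2-b}$. If $T(x)\asymp x^{-b}$ near $0$, then $v_0\asymp a_0^{2-b}$ for small $a_0$, because $T(ca_0)-T(a_0)\gtrsim a_0^{-b}$ for a small constant $c$.

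\paragraph{A Basic Inequality}

\begin{lemma}\label{lem:basic}
Let $x\in H^{\tau-N}$, let $\bxi$ be a standard Gaussian vector, and let $\mu$ minimize $|Ax+\sigma\bxi-A\mu|^2+2\lambda\|\mu\|_{\M}$. For $g\in\M$, set $u=\mu-g$, $R=|A(x-g)|$, and
\[
D=\min\{|\mathbf{z}|:\ \|A^*(\sigma\bxi-\mathbf{z})\|_\infty\le\lambda/2\}.
\]
Then,
\begin{align}
\tfrac14|Au|^2+\lambda\|\mu\|_{\M}&\le R^2+\lambda\|g\|_{\M}+\langle\sigma A^*\bxi,u\rangle,\label{eq:basic}\\
|Au|^2+\lambda\|u\|_{\M}&\lesssim R^2+D^2+\lambda\|g\|_{\M}.\label{eq:slow}
\end{align}
If $\lambda\ge\sigma n^{-\rho}$ with $2\le n\le K$, then $\E D^p\lesssim(\sigma^2n^{1+\varepsilon})^{p/2}$ for all fixed $p\ge1$ and $\varepsilon>0$.
\end{lemma}

\begin{proof}
Comparing the costs of $\mu$ and $g$ gives
\[
|A(x-\mu)|^2+2\lambda\|\mu\|_{\M}\le R^2+2\lambda\|g\|_{\M}+2\langle\sigma A^*\bxi,u\rangle.
\]
Together with $|Au|^2\le2|A(x-\mu)|^2+2R^2$, this is~\eqref{eq:basic}. Next, $\langle\sigma A^*\bxi,u\rangle\le D|Au|+\frac\lambda2(\|\mu\|_{\M}+\|g\|_{\M})$, which gives~\eqref{eq:slow}.

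Let $\bxi_J$ be the orthogonal projection of $\bxi$ onto $A\mathcal{V}_J$. The wavelet coefficients of $A^*(\bxi-\bxi_J)$ vanish for $j<J$. The others are Gaussian with standard deviation at most $|A\psi_I|\le|B\psi_I|$. For $2^J\ge n^{1+\varepsilon}$, \eqref{eq:max} and~\eqref{eq:B1} bound the $L_q$-norm of $\sigma\|A^*(\bxi-\bxi_J)\|_\infty/\lambda$ by a constant times
\[
\sqrt{J+1}\,(2^J/n)^{\tau-\rho}\le\sqrt{J+1}\,2^{-J(\rho-\tau)\varepsilon/(1+\varepsilon)}.
\]
By the Markov inequality, the probability that $\mathbf{z}=\sigma\bxi_J$ is not admissible in the definition of $D$ is $O(2^{-Jq'})$ for every $q'$. Let $J_0$ be the first integer with $2^{J_0}\ge n^{1+\varepsilon}$, and let $\hat J$ be the first $J\ge J_0$ for which $\sigma\bxi_J$ is admissible. Then,
\[
\E D^p\le\sigma^p\sum_{J\ge J_0}\big(\E|\bxi_J|^{2p}\big)^{1/2}\,\mathbb{P}(\hat J=J)^{1/2}\lesssim\sigma^p2^{J_0p/2}.\qedhere
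\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep}}\label{app:rep}
Fix $\mu=\Lop f_2$ and set $\mathbf{r}=\y-B\mu$. The minimization over $\Lop f_1\in L_2$ is a ridge regression, with minimizer $\kappa B^*\Sigma^{-1}\mathbf{r}$ and value $\sigma^2\mathbf{r}^{\mathsf{T}}\Sigma^{-1}\mathbf{r}$. This gives~\eqref{eq:reduced}.

Since $N-\tau>1/2$, the range of $B^*$ lies in $H^{N-\tau}\subset C(\T)$. Hence, $A$ is weak-$*$ continuous on $\M$, and~\eqref{eq:reduced} has a solution by compactness. Among the measures of least norm with prescribed integrals against $M$ continuous functions, there is one with at most $M$ atoms~\cite{FJ}. This gives the spline solution.

Finally, given $w_P$, the model is Gaussian. Therefore, $\E[w|\y,w_P]=w_P+\kappa B^*\Sigma^{-1}(\y-Bw_P)$. Subtracting this from $\Lop f_\lambda$ gives~\eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}
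Set $n=\sigma^{-1/N}\le K$, so that $\theta=n^{-1/4}$ and $\lambda=\sigma^2n\theta$. Let $\epsilon_\sigma=\theta^2+\int\min(a^2,\theta|a|)\,\Pi(\dd a)$, which tends to zero by dominated convergence. Let $s^\circ=\E[s|\y,w_P]$.

\emph{Step 1: The Gaussian error.}
Since $AA^*\le(\sigma^2/\kappa)\Id$, we have $|A\psi_I|\lesssim\sigma$. For $2^j\ge n$, \eqref{eq:B1} gives $|A\psi_I|\lesssim\sigma(2^j/n)^{\tau-N}$. Summing over the levels, we get
\begin{equation}\label{eq:Adelta}
\sup_t|A\delta_t|\lesssim\sigma\sqrt n.
\end{equation}
On $L_2$, $Q=(\Id+\kappa\sigma^{-2}B^*B)^{-1}$, so that $0\le Q\le\Id$. The error $e=\Lop(s-s^\circ)$ has covariance $\kappa Q$. With $e_k$ the complex sinusoids, we thus have
\[
\E\|s-s^\circ\|_{L_2}^2=\mathcal{G}(\kappa)=\kappa\sum_k\frac{\langle Qe_k,e_k\rangle}{|\widehat{L}[k]|^2}.
\]
For $n\le k\le2n$, \eqref{eq:stable} gives $|Be_k|\lesssim\sigma$, and the Jensen inequality gives $\langle Qe_k,e_k\rangle\ge(1+\kappa\sigma^{-2}|Be_k|^2)^{-1}\gtrsim1$. Hence, $\mathcal{G}(\kappa)\gtrsim n^{1-2N}=\sigma^2n$.

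Conversely, $\E|Be|^2=\kappa\,\mathrm{tr}(AA^*)=\kappa\int|A\delta_t|^2\dd t\lesssim\sigma^2n$. Each wavelet coefficient of $e$ has variance at most $\kappa$, so the last term in~\eqref{eq:B3} has mean square $\lesssim\sigma^2$. Therefore, $\mathcal{G}(\kappa)\asymp\sigma^2n$.

\emph{Step 2: Estimation of the jumps.}
We have $\sigma\Sigma^{-1/2}\y=Aw_P+\sigma\bxi'$ with $\bxi'$ standard Gaussian. Write $w_P=w_0+g$, where $w_0$ and $g$ are the compensated sums of the jumps with $|a|\le\theta$ and $|a|>\theta$, respectively. Then $g\in\M$, and
\[
\E\|g\|_{\M}\le2\int_{|a|>\theta}|a|\,\Pi(\dd a),\qquad\E\|g\|_{\M}^2\lesssim\theta^{-2}.
\]
We apply Lemma~\ref{lem:basic} to $x=w_P$ and $\bxi'$. By~\eqref{eq:moments} and~\eqref{eq:Adelta}, $\E R^2\lesssim v_0\sigma^2n$ and $\E R^4\lesssim\sigma^4n^2$.

By~\eqref{eq:max} and the bounds on $|A\psi_I|$, every $L_q$-norm of $\sigma\|A^*\bxi'\|_\infty/\lambda$ is $O(n^{-1/4}\sqrt\Lambda)$. Hence, $\mathbb{P}(D>0)$ decays faster than any power of $\sigma$. Since $\lambda\ge\sigma K^{-\rho}$, Lemma~\ref{lem:basic} bounds $\E D^8$ by a fixed power of $1/\sigma$. By the Cauchy--Schwarz inequality, $\E D^4$ also decays faster than any power of $\sigma$. Now~\eqref{eq:slow} gives, for $u=\mu-g$,
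\begin{equation}\label{eq:step2}
\E|Au|^2\lesssim\sigma^2n\,\epsilon_\sigma,\qquad\sigma^2\E\|u\|_{\M}^2\lesssim\sigma^2\theta^{-2}=\sigma^2n\,\theta^2.
\end{equation}

\emph{Step 3: Conclusion.}
We have $BQu=\sigma\Sigma^{-1/2}Au$ and $u-Qu=\kappa\sigma^{-2}A^*Au$. It follows that $|BQu|\le|Au|$ and $\|u-Qu\|_{\M}\le\|u-Qu\|_{L_2}\le\sqrt\kappa\,|Au|/\sigma$. By~\eqref{eq:B4},
\[
\|Qu\|_{H^{-N}}\lesssim|Au|+\sigma\|u\|_{\M}.
\]
Since $Q^2\le Q$, we also have $\E\|\Lop^{-1}Qw_0\|_{L_2}^2\le v_0\,\mathcal{G}(\kappa)/\kappa$. As $\mu-w_P=u-w_0$, \eqref{eq:identity} and~\eqref{eq:step2} yield $\E\|f_\lambda-s^\circ\|_{L_2}^2\lesssim\epsilon_\sigma\mathcal{G}(\kappa)$. By the orthogonality principle,
\[
\mathcal{G}(\kappa)\le\mathcal{E}\le\mathcal{E}+\E\|f_\lambda-\smmse\|_{L_2}^2=\E\|s-f_\lambda\|_{L_2}^2=\mathcal{G}(\kappa)+\E\|f_\lambda-s^\circ\|_{L_2}^2.
\]
This proves~\eqref{eq:gauss} and $\mathcal{E}\sim\mathcal{G}(\kappa)$.

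For Fourier-domain sampling, the unmeasured frequencies contribute $O(K^{-2\rho})=O(\sigma^2)$. A Riemann sum then gives
\[
\mathcal{G}(v)=\sum_{k\in\mathbb{Z}}\frac{v\sigma^2}{v+\sigma^2|\widehat{L}[k]|^2}+O(\sigma^2)\sim\sigma^2\Big(\frac{v}{c^2\sigma^2}\Big)^{1/(2N)}\int_{\R}\frac{\dd x}{1+|x|^{2N}}.
\]
The same formula holds with $\kappa$ in place of $v$, which proves~\eqref{eq:linear}.

\subsection{Proof of Proposition~\ref{prop:mmse}}\label{app:mmse}
\emph{Upper bound.}
Assume that $T(x)\lesssim x^{-b}$ with $0<b<2$, and let $n=2^{j_0}\asymp\sigma^{-d(b)}$. It suffices to find one estimator whose mean-square error in $\|\cdot\|_{\bnu}$ is $O(\sigma^2n)$. We use level-dependent soft thresholding, in the manner of~\cite{DJ}.

Let $x_I=2^{-jN}\langle w,\psi_I\rangle$, and consider the least-squares fit of $\y$ by $Bu$ with $u\in\mathcal{V}_{J_*}$. By~\eqref{eq:B4}, this fit is a bounded linear map from $\R^M$ to $H^{-N}$. Its coefficients, normalized like $x_I$, are therefore $x_I+x_I'+z_I$, where the $z_I$ are centered Gaussian variables with standard deviation $\lesssim\sigma$ and, by~\eqref{eq:B2},
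\[
\E\sum_I(x_I')^2\lesssim\E|B(\Id-P_{J_*})w|^2\lesssim\sigma^2.
\]
We soft-threshold them at $\vartheta_j=\sigma(j-j_0)_+$. The error on $x_I$ is at most
\[
|x_I'|+(|z_I|-\vartheta_j)_++\min(|x_I|,2\vartheta_j).
\]
The Gaussian tails give $\sum_I\E(|z_I|-\vartheta_j)_+^2\lesssim\sigma^2n$. For the last term, we split the jumps at the size $\alpha=\sigma2^{j\rho}$. A larger jump falls in $S_I$ with probability $\lesssim2^{-j}\alpha^{-b}$, and these jumps have no compensator, by symmetry. The smaller jumps contribute a variance $\lesssim2^{-2jN}\alpha^{2-b}$ to $x_I$. Hence,
\[
\E\min(x_I^2,\sigma^2)\lesssim2^{-j}\sigma^2\alpha^{-b}\asymp2^{-j}\sigma^2n\,2^{-(j-j_0)\rho b}.
\]
We multiply by $4(j-j_0)_+^2$ and sum over $I$, which gives $O(\sigma^2n)$.

We have thus estimated $P_{J_*}w$ by an element of $\mathcal{V}_{J_*}$ with mean-square error $O(\sigma^2n)$ in $H^{-N}$. On $\mathcal{V}_{J_*}$, \eqref{eq:stable} gives $|Bu|\lesssim\|u\|_{H^{-N}}$. By~\eqref{eq:B2}, the remainder $(\Id-P_{J_*})w$ contributes $O(\sigma^2)$. This proves the upper bounds, including the one for index $0$.

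\emph{Lower bound.}
Let $n$ be a power of two in $[C_1\sigma^{-d(\beta)},2C_1\sigma^{-d(\beta)}]$, with $C_1$ to be chosen. Set $a_0=n^{-1/\beta}$, so that $v_0\asymp a_0^2n$, and define $m$ by $v_0=\sigma^2m^{2N}$. Then $(m/n)^N\asymp C_1^{-1/d(\beta)}$, and $1\le m\le K$ for small $\sigma$.

Revealing the jumps larger than $a_0$ can only decrease the MMSE. It then remains to estimate $w_0$ from $\y_0=Bw_0+\sigma\bxi$. Write $\mathbb{I}$ for mutual information. The maximum-entropy property of the Gaussian law, the Hadamard inequality~\cite{CT}, and~\eqref{eq:B1} give
\[
\mathbb{I}(w_0;\y_0)\le\tfrac12\log\det\big(\Id+m^{2N}B^*B\big)\le\tfrac12\sum_I\log\big(1+m^{2N}|B\psi_I|^2\big)\lesssim m.
\]
Choose $n'\asymp n$ wavelets of level $\log_2n$ with disjoint supports. The variables $X_I=\langle w_0,\psi_I\rangle$ are independent, so that $\sum_I\mathbb{I}(X_I;\y_0)\lesssim m$. They satisfy $\E X_I^2=v_0$ and $\E X_I^4\lesssim v_0^2+a_0^2v_0n\lesssim v_0^2$.

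Let $Y_I=\E[X_I|\y_0]$. The product $X_IY_I$ has mean $\E Y_I^2$ under the joint law of $(X_I,\y_0)$, and mean zero under the product of the marginals. Its second moment is at most $\E X_I^4$ under both laws. The Cauchy--Schwarz and Pinsker inequalities therefore give $\E Y_I^2\lesssim v_0\,\mathbb{I}(X_I;\y_0)^{1/4}$. By concavity,
\[
\sum_I\E(X_I-Y_I)^2\ge n'v_0\big(1-C(m/n)^{1/4}\big),
\]
where $C$ does not depend on $C_1$. For a large fixed $C_1$, the right-hand side is at least $n'v_0/2$. Hence, $\mathcal{E}\gtrsim n^{1-2N}v_0\asymp\sigma^{2-d(\beta)}$.

\subsection{Construction of a Dual Certificate}\label{app:cert}
In the rest of the paper, $\kappa=0$ and $A=B$. The next lemma shows that the noise term in~\eqref{eq:basic} is close to an approximate subgradient of the TV norm. Bounding the risk by such a distance is a known principle~\cite{OH,GLCS}, and functions that interpolate signs while leaving room for the noise are used in~\cite{OvdG}. The construction below requires no separation of the knots, applies to every real order, and loses no global logarithmic factor.

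\begin{lemma}\label{lem:cert}
Let $2\le n\le K$, $\lambda=\sigma n^{-\rho}$, and $a_0=\sigma n^\rho$. Let $g_1=\sum_ia_i\delta_{t_i}$ be a finite sum with distinct $t_i$ and $|a_i|>a_0$. Set $\bar a_i=\min(|a_i|,1)$, $\ell_i=(\lambda/\bar a_i)^{1/(2\rho)}$, and
\begin{equation}\label{eq:S}
S=\sum_{\substack{(i,i'):\ i\ne i',\ |a_{i'}|\ge|a_i|\\|t_i-t_{i'}|\le1/n}}\lambda|a_i|\min\Big(1,\frac{\ell_i}{|t_i-t_{i'}|}\Big)^{2\rho}.
\end{equation}
There is a decomposition $\sigma B^*\bxi=\eta+\phi$, with $\eta$ continuous and $\|\eta\|_\infty\le\lambda$, such that
\begin{equation}\label{eq:cert}
\E\big[\|\phi\|_{H^N}^2+\lambda\|g_1\|_{\M}-\langle\eta,g_1\rangle\big]\lesssim\sigma^2n+\sigma^2\sum_i\Big(1+|a_i|+\log\frac{\bar a_i}{a_0}\Big)+S.
\end{equation}
\end{lemma}

\begin{proof}
Set $h_i=(\sigma/\bar a_i)^{1/\rho}$. Since $a_0\le\bar a_i\le1$, we have $1/K\le h_i\le\ell_i=\sqrt{h_i/n}\le1/n$. We also have $\log(1/(nh_i))=\rho^{-1}\log(\bar a_i/a_0)$.

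\emph{Step 1: Selection of the knots.}
We discard the knot $i$ if some $i'\ne i$ satisfies $|a_{i'}|\ge|a_i|$ and $|t_i-t_{i'}|\le\ell_i$. The sum of $\lambda|a_i|$ over the discarded knots is at most $S$. For any $\eta$ with $\|\eta\|_\infty\le\lambda$, they thus contribute at most $2S$ to the left-hand side of~\eqref{eq:cert}. From now on, $i$ runs over the retained knots.

Let $r_i$ be the minimum of $1/n$ and of the distance from $t_i$ to the nearest other retained knot. Two retained knots $i,i'$ are more than $\max(\ell_i,\ell_{i'})$ apart, so $r_i\ge\ell_i\ge h_i$. If $r_i=1/n$, then $\lambda^2r_i^{-2\rho}=\sigma^2$. Otherwise, let $k$ be the knot of smaller weight among $i$ and its nearest neighbor. Then $\lambda^2r_i^{-2\rho}=\lambda\bar a_k(\ell_k/r_i)^{2\rho}$, which is at most the term of this pair in~\eqref{eq:S}. Each term is used at most twice, whence
\begin{equation}\label{eq:widths}
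\sum_i\lambda^2r_i^{-2\rho}\le\sum_i\sigma^2+2S.
\end{equation}

\emph{Step 2: Interpolation of the signs.}
Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Let $J_i\ge0$ be the integer with $h_i\le2^{-J_i}r_i<2h_i$. For $0\le l\le J_i$, set $\chi_{i,l}(t)=\chi(2^l(t-t_i)/r_i)$ and $\omega_{i,l}=\sigma(2^{-l}r_i)^\rho\le\lambda$. We define
\[
\zeta_i=(\lambda-\omega_{i,0})\chi_{i,0}+\sum_{l=1}^{J_i}(\omega_{i,l-1}-\omega_{i,l})\chi_{i,l},\qquad\zeta=\sum_i\mathrm{sign}(a_i)\,\zeta_i,
\]
and
\[
h(t)=\min\Big(\frac1n,\ \min_i\max(|t-t_i|,h_i)\Big)\ge\frac1K.
\]
The $\zeta_i$ have disjoint supports, and $\zeta_i(t_i)=\lambda-\omega_{i,J_i}$. If $l$ is the largest index with $\chi_{i,l}(t)\ne0$, then $0\le\zeta_i(t)\le\lambda-\omega_{i,l}$ and $2^{-l}r_i\ge h(t)$. Since also $\sigma h^\rho\le\lambda$, we obtain
\begin{equation}\label{eq:room}
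|\zeta(t)|\le\lambda-\sigma h(t)^\rho\qquad\text{for all }t\in\T.
\end{equation}

To bound $\|\zeta\|_{H^N}$, let $F_j$ be the sum of the terms of $\zeta$ whose width $2^{-l}r_i$ lies in $(2^{-j-1},2^{-j}]$, and let $\Gamma_j$ be the sum of their squared coefficients. These terms have disjoint supports. For an integer $p>N$, we thus have
\[
\sum_k(1+2^{-j}|k|)^{2p}|\widehat{F}_j[k]|^2\lesssim2^{-j}\Gamma_j,\qquad\sum_{j\ge0}2^{-2jN}(1+2^{-j}|k|)^{-2p}\lesssim(1+|k|)^{-2N}.
\]
The Cauchy--Schwarz inequality at each frequency gives
\begin{equation}\label{eq:zeta}
\|\zeta\|_{H^N}^2\lesssim\sum_j2^{2j\rho}\Gamma_j\lesssim\sum_i\big(\lambda^2r_i^{-2\rho}+\sigma^2J_i\big).
\end{equation}
By~\eqref{eq:widths} and $J_i\le\log_2(1/(nh_i))$, this is bounded by the right-hand side of~\eqref{eq:cert}.

\emph{Step 3: Absorption of the noise.}
Fix $\tau'\in(\tau,\rho)$. Let $z_I=\langle\sigma B^*\bxi,\psi_I\rangle$ and $q_I=2^j\min_{S_I}h$. Set $\vartheta_I=c\,\sigma2^{-jN}q_I^{\tau'}$ if $q_I\ge1$, and $\vartheta_I=0$ otherwise. For a small enough constant $c$,
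\[
\sum_I\vartheta_I|\psi_I(t)|\le Cc\,\sigma\sum_{j:\,2^jh(t)\ge1}2^{-j\rho}\big(2^jh(t)\big)^{\tau'}\le\sigma h(t)^\rho,
\]
and the series converges uniformly. We define
\[
\eta=\zeta+\sum_Iz_I1_{\{|z_I|\le\vartheta_I\}}\psi_I,\qquad\phi=-\zeta+\sum_Iz_I1_{\{|z_I|>\vartheta_I\}}\psi_I.
\]
By~\eqref{eq:room}, $\|\eta\|_\infty\le\lambda$. At a retained knot, $h(t_i)\le h_i$ and $\sigma h_i^\rho=\sigma^2/\bar a_i$, so that
\begin{equation}\label{eq:gap}
\lambda|a_i|-a_i\eta(t_i)\le(2^\rho+1)|a_i|\sigma h_i^\rho\lesssim\sigma^2(1+|a_i|).
\end{equation}

Since $q_I\ge2^j/K$, \eqref{eq:B1} shows that $z_I$ has standard deviation $\lesssim\sigma2^{-jN}(1+q_I)^\tau$. As $\tau'>\tau$, the Gaussian tails give
\[
2^{2jN}\,\E\big[z_I^21_{\{|z_I|>\vartheta_I\}}\big]\lesssim\sigma^2\min(1,q_I^{-2}).
\]
There are $O(n)$ wavelets with $2^j\le n$. For the others,
\[
\min(1,q_I^{-2})\le(n2^{-j})^2+\sum_i\max\big(1,\,2^j\mathrm{dist}(t_i,S_I),\,2^jh_i\big)^{-2}.
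\]
The first term sums to $O(n)$. For fixed $i$, the second term sums over level $j$ to $O(\min(1,2^{-j}/h_i))$, and then over the levels with $2^j>n$ to $O(1+\log(1/(nh_i)))$. Together with~\eqref{eq:zeta} and~\eqref{eq:gap}, this proves~\eqref{eq:cert}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:jump}: Upper Bounds}\label{app:upper}
Let $b=\beta$ if $\beta>0$, and fix any $b\in(0,\beta_c)$ if $\beta=0$. Choose $n=2^J$ with
\begin{equation}\label{eq:n}
n\asymp\sigma^{-d(\beta)}\ \ (\beta>\beta_c),\qquad n\asymp\sigma^{-d(\beta_c)}\Lambda^{1/(N+1)}\ \ (\beta=\beta_c),\qquad n\asymp\sigma^{-d(\beta_c)}\ \ (\beta<\beta_c).
\end{equation}
Set $\lambda=\sigma n^{-\rho}$ and $a_0=\sigma n^\rho=\sigma^2/\lambda$. We prove that $\E\|s-f_\lambda\|_{\bnu}^2\lesssim\sigma^2n$. With Proposition~\ref{prop:mmse}, this gives (i) and the upper bound in (ii).

In all cases, $n\gtrsim\sigma^{-d(b)}$, and the exponents in~\eqref{eq:n} are smaller than $1/N$. Hence, for some $\varepsilon>0$,
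\begin{equation}\label{eq:conditions}
n\le K,\qquad a_0^{-b}\lesssim n,\qquad a_0^2n^{1+\varepsilon}\lesssim1.
\end{equation}

\emph{Step 1: A comparison measure.}
By symmetry, $w=g_1+w_0$, where $g_1$ is the finite sum of the jumps larger than $a_0$. The variance of $w_0$ is $v_0\lesssim a_0^{2-b}\lesssim a_0^2n$. We apply Lemma~\ref{lem:basic} to $x=w$ and $g=g_1+P_Jw_0$. Since $w-g=(\Id-P_J)w_0$, \eqref{eq:B2} and~\eqref{eq:moments} give
\begin{equation}\label{eq:R}
\E\|w-g\|_{H^{-N}}^2+\E R^2\lesssim\sigma^2n,\qquad\E R^4\lesssim\sigma^4n^2.
\end{equation}
Next, $\E\|P_Jw_0\|_{\M}^2\le\E\|P_Jw_0\|_{L_2}^2=nv_0\lesssim a_0^2n^2\lesssim n$. In particular,
\begin{equation}\label{eq:coarse}
\lambda\,\E\|P_Jw_0\|_{\M}\lesssim\lambda a_0n=\sigma^2n.
\end{equation}
The Cauchy--Schwarz inequality gives $\E\|g_1\|_{\M}^2\le(1+T(a_0))\int a^2\,\Pi(\dd a)\lesssim n$. By~\eqref{eq:slow} and~\eqref{eq:conditions},
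\begin{equation}\label{eq:uM}
\E\|u\|_{\M}^2\lesssim n+\lambda^{-2}\,\E(R^4+D^4)\lesssim n+a_0^2n^{2+\varepsilon}\lesssim n.
\end{equation}

\emph{Step 2: Use of the certificate.}
We apply Lemma~\ref{lem:cert} conditionally on $w$ and insert $\sigma B^*\bxi=\eta+\phi$ in~\eqref{eq:basic}. Since $\langle\eta,\mu\rangle\le\lambda\|\mu\|_{\M}$,
\[
\tfrac14|Bu|^2\le R^2+\Delta+\langle\phi,u\rangle,\qquad\Delta=\lambda\|g_1\|_{\M}-\langle\eta,g_1\rangle+2\lambda\|P_Jw_0\|_{\M}.
\]
We have $\langle\phi,u\rangle\le\|\phi\|_{H^N}\|u\|_{H^{-N}}$. With~\eqref{eq:B4} and the Young inequality, this gives
\[
\|u\|_{H^{-N}}^2+|Bu|^2\lesssim R^2+\Delta+\|\phi\|_{H^N}^2+\sigma^2\|u\|_{\M}^2.
\]
The sum over $i$ in~\eqref{eq:cert} has expectation $\lesssim1+T(a_0)+\int_{a_0}^1T(x)\,\dd x/x\lesssim a_0^{-b}\lesssim n$. Using~\eqref{eq:R}--\eqref{eq:uM}, we conclude that
\begin{equation}
\E\|s-f_\lambda\|_{\bnu}^2\lesssim\sigma^2n+\E S.
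\end{equation}

\emph{Step 3: Close pairs.}
Let $\ell(a)=(\lambda/a)^{1/(2\rho)}$. The intensity of the ordered pairs of distinct points of a Poisson measure is the product of the intensities~\cite{LP}. We group the weights in dyadic shells and use $T(a)\lesssim a^{-b}$. The weights larger than $1$ contribute no more than a constant times the term $a=1$ below, since $\int_{|a|\ge1}|a|\,\Pi(\dd a)<\infty$. Hence,
\begin{equation}\label{eq:ES}
\E S\lesssim\lambda\sum_aa^{1-2b}\int_0^{1/n}\min\Big(1,\frac{\ell(a)}{x}\Big)^{2\rho}\dd x,
\end{equation}
where $a$ runs over the powers of two in $[a_0/2,1]$. Note that $1-2\beta_c=1/(2\rho)$.

If $\beta>\max(\beta_c,0)$, we can choose $0\le p<\min(1,2\rho)$ with $p/(2\rho)>1-2\beta$. The integrand is at most $(\ell(a)/x)^p$, and $\ell(a)=n^{-1}(a_0/a)^{1/(2\rho)}$. The integral is thus $\lesssim n^{-1}(a_0/a)^{p/(2\rho)}$. The sum is dominated by the smallest $a$, and
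\[
\E S\lesssim\lambda a_0^{1-2\beta}/n=\sigma^2a_0^{-2\beta}/n\lesssim\sigma^2n.
\]

If $N>1$, then $2\rho>1$ and the integral is $\lesssim\ell(a)$. Therefore, $\E S\lesssim\lambda^{1+1/(2\rho)}\sum_aa^{2(\beta_c-b)}$. The last sum is $O(\Lambda)$ for $b=\beta_c$ and $O(1)$ for $b<\beta_c$. Since $(N+1)d(\beta_c)=1-1/(2\rho)$, we have
\begin{equation}\label{eq:balance}
(\sigma n^{-\rho})^{1+1/(2\rho)}=\sigma^2n\,\big(\sigma^{-d(\beta_c)}/n\big)^{N+1}.
\end{equation}
With~\eqref{eq:n}, this gives $\E S\lesssim\sigma^2n$ in both cases.

\subsection{Proof of Theorem~\ref{th:jump}: Lower Bounds}\label{app:lower}
Here, $N>1$ and $\beta\le\beta_c<1/2$. The noise $w$ is then the absolutely convergent sum of its jumps. Set $\mu=\Lop f_\lambda$ and $e=w-\mu$, so that
\[
\mathcal{R}_\lambda:=\|s-f_\lambda\|_{\bnu}^2\asymp\|e\|_{H^{-N}}^2+|Be|^2.
\]
The optimality conditions for~\eqref{eq:reduced} state that the continuous function
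\begin{equation}\label{eq:kkt}
\eta=B^*(\y-B\mu)=B^*(\sigma\bxi+Be)
\end{equation}
satisfies $\|\eta\|_\infty\le\lambda$, equals $\lambda$ on the support of the positive part of $\mu$, and equals $-\lambda$ on the support of its negative part. The first lemma treats small values of $\lambda$, and the second treats large ones.

\begin{lemma}\label{lem:small}
There is $c_1>0$ with the following property. Let $n=2^J\le2^{J_*}$ and $\lambda_n=c_1\sigma n^{-\rho}$. On an event whose probability tends to one as $n\to\infty$, we have $\mathcal{R}_\lambda\ge\sigma^2n/16$ for all $\lambda\le\lambda_n$.
\end{lemma}

\begin{proof}
By~\eqref{eq:B4}, $B\mathcal{V}_J$ has dimension $n$. Let $\bxi_J$ be the projection of $\bxi$ onto this space. For $u\in\mathcal{V}_J$,
\[
|\langle\sigma\bxi+Be,Bu\rangle|=|\langle\eta,u\rangle|\le\lambda\|u\|_{L_2}\lesssim\lambda n^N\|u\|_{H^{-N}}\lesssim\lambda n^N|Bu|.
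\]
Taking $Bu=\bxi_J$ gives $|Be|\ge\sigma|\bxi_J|-Cc_1\sigma\sqrt n$. We take $c_1=1/(4C)$ and the event $\{|\bxi_J|\ge\sqrt n/2\}$.
\end{proof}

\begin{lemma}\label{lem:large}
There is $c_2>0$ with the following property. Let $a>0$, and let $\ell$ be a power of two in $[1/K,c_2]$. There is an event of probability $\gtrsim\min(1,\ell\,T(a)^2)$ on which
\begin{equation}\label{eq:large}
\mathcal{R}_\lambda+\sigma^2\Lambda\gtrsim\min\big(a^2\ell^{2\rho},\lambda^2\ell^{-2\rho}\big)\qquad\text{for all }\lambda>0.
\end{equation}
\end{lemma}

\begin{proof}
Divide $\T$ into $1/\ell$ arcs of length $\ell$. On the two halves of each arc, place copies $\chi^+$ and $\chi^-$ of the function $\chi$ of Appendix~\ref{app:cert}, rescaled to the width $\ell/2$. They satisfy $\|\chi^\pm\|_{H^N}\lesssim\ell^{-\rho}$.

With probability at least $1-\mathrm{e}^{-\ell T(a)/4}$, a jump of size at least $a$ falls where $\chi^+=1$. Given the positions and sizes of all the jumps, their signs are independent and uniform. With conditional probability at least $1/4$, this jump is positive and the others make a nonnegative total contribution to $\langle w,\chi^+\rangle$. Hence, $\mathbb{P}(\langle w,\chi^+\rangle\ge a)\gtrsim\min(1,\ell T(a))$. By symmetry and independence, the event
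\[
\Omega=\{\text{on some arc, }\langle w,\chi^+\rangle\ge a\text{ and }\langle w,\chi^-\rangle\le-a\}
\]
has probability $\gtrsim\min(1,\ell\,T(a)^2)$.

Choose $J$ such that $2^J\ell$ is a constant not larger than one, and small enough to ensure that $\ell\|(P_Jf)'\|_\infty\le\|f\|_\infty$ for all bounded $f$. We have $2^J\le K$, and $J\ge1$ if $c_2$ is small. By~\eqref{eq:max}, \eqref{eq:B1}, and the Markov inequality, the event
\[
\Xi=\{\|(\Id-P_J)B^*\bxi\|_\infty\le C\ell^\rho\sqrt\Lambda\}
\]
has probability at least $1/2$ for a suitable $C$. It is independent of $\Omega$. On $\Omega\cap\Xi$, we consider the closed arc provided by $\Omega$ and distinguish two cases.

If $\eta$ omits one of the values $\pm\lambda$ on this arc, then $\mu$ has a constant sign there. One of $|\langle e,\chi^+\rangle|$ and $|\langle e,\chi^-\rangle|$ is then at least $a$, so that $\|e\|_{H^{-N}}\gtrsim a\ell^\rho$.

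If $\eta$ takes both values, it oscillates by $2\lambda$ on the arc, while $P_J\eta$ oscillates by at most $\lambda$. By~\eqref{eq:kkt} and~\eqref{eq:B2},
\[
\lambda/2\le\|(\Id-P_J)\eta\|_\infty\lesssim\ell^\rho\big(\sigma\sqrt\Lambda+|Be|\big).
\]
In both cases, \eqref{eq:large} holds.
\end{proof}

We combine the two lemmas as follows. In each application, $n$ is a power of two that grows polynomially in $1/\sigma$, with $n=o(K)$. Thus, $\sigma^2\Lambda=o(\sigma^2n)$ and $\sigma^2=o(\lambda_n)$. For $a\le1$, we take a power of two $\ell_a\asymp(\lambda_n/a)^{1/(2\rho)}$. It satisfies $\ell_a\ge1/K$, and it tends to zero for all the values of $a$ used below. Lemma~\ref{lem:large} provides an event $\Omega_a$ such that
\begin{equation}\label{eq:events}
\mathbb{P}(\Omega_a)\gtrsim\min\big(1,\ell_aT(a)^2\big),\qquad\mathcal{R}_\lambda+\sigma^2\Lambda\gtrsim\lambda_na\,1_{\Omega_a}\quad\text{for all }\lambda\ge\lambda_n.
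\end{equation}

\emph{Proof of (ii).}
Take $n$ as in~\eqref{eq:n}. For $\lambda\le\lambda_n$, Lemma~\ref{lem:small} gives $\E\mathcal{R}_\lambda\gtrsim\sigma^2n$. Now let $\lambda\ge\lambda_n$.

If $\beta<\beta_c$, fix $a\le1$ with $T(a)>0$. Then~\eqref{eq:events} and~\eqref{eq:balance} give
\[
\E\mathcal{R}_\lambda+\sigma^2\Lambda\gtrsim\lambda_n^{1+1/(2\rho)}\asymp\sigma^2n.
\]

If $\beta=\beta_c$, let $a$ run over the powers of two between $\lambda_n^{1/(2\rho)}$ and a small constant. There are $\asymp\Lambda$ such values, and $\ell_aT(a)^2\asymp\lambda_n^{1/(2\rho)}/a\le1$ for each of them. Because they are distinct powers of two, $\max_aa1_{\Omega_a}\ge\frac12\sum_aa1_{\Omega_a}$. Hence,
\[
\E\mathcal{R}_\lambda+\sigma^2\Lambda\gtrsim\sum_a\lambda_na\,\mathbb{P}(\Omega_a)\gtrsim\Lambda\,\lambda_n^{1+1/(2\rho)}\asymp\sigma^2n.
\]
In both cases, $\E\mathcal{R}_\lambda\gtrsim\sigma^2n$ for all $\lambda>0$, which is the lower bound in (ii).

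\emph{Proof of (iii).}
Since $1-\beta_c=N/(2\rho)$, we have $1/d(\beta')=\rho+1+N/(2\rho\beta)$. Take $n\asymp\sigma^{-d(\beta')}$ and $a=n^{-N/(2\rho\beta)}$. Then $\sigma\asymp an^{-\rho-1}$ and $\lambda_n\asymp an^{-2N}$, so that
\[
\ell_a\asymp n^{-N/\rho}=a^{2\beta},\qquad\ell_aT(a)^2\asymp1,\qquad\lambda_na\asymp\sigma^2n.
\]
The intersection of $\Omega_a$ with the event of Lemma~\ref{lem:small} has probability $\gtrsim1$. On it, $\mathcal{R}_\lambda\gtrsim\sigma^2n\asymp\sigma^{2-d(\beta')}$ for all $\lambda>0$. This completes the proof.

\end{document}
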